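# On the limit of the middle point strategy for computing Pareto fronts in multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms that maintain a list of nondominated points are meant to approximate a complete Pareto front, but their analysis usually stops at Pareto criticality. We study the limit of the list in the trust-region method MOTR of Mohammadi and Custódio, which fills the largest gap by inserting a middle point in the variable space and correcting it with one trust-region iteration.

For two smooth strongly convex objectives, no point is corrected twice after an initial phase, so the radius of the correction is never adapted. We prove that the list nevertheless converges to the complete front from any initial list, provided that the extreme point step keeps one radius per objective. After $k$ cycles, of at most six function evaluations each, the Hausdorff error is at most $(2R+o(1))/k$, where $R$ is the largest range of an objective over the front. The order is optimal, and the leading constant involves neither dimension nor conditioning. These results extend to strongly pseudoconvex objectives, whose fronts can be nonconvex, if the initial radius is small enough.

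For every $q\ge3$, in contrast, we give an open set of strictly convex quadratic problems with $q$ objectives on which the method, started at the individual minimizers, closes all gaps at rate $1/k$ but converges to a curve inside a front of dimension $q-1$.

**Keywords** Multiobjective optimization · Trust-region methods · Pareto front · Hausdorff convergence · Spread metrics

## 1 Introduction

When several conflicting objectives are minimized together, the solution is a set of trade-offs, the Pareto front. An algorithm designed to compute it has two tasks: its points must approach the front, and they must approach every part of it.

One family of methods obtains the second property from a parametrization. Weighted sums are minimized by continuation in the weights [2, 9], possibly followed by interpolation [13], or for adaptively chosen weights, as in the sandwich algorithm [17]. Under convexity or nondegeneracy assumptions, error bounds along the front are known for such methods. They rely on accurate solutions of the parametrized problems.

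A second family keeps a list of nondominated points and improves it by local steps [5, 8, 11, 12, 15]. Its theory concerns criticality, including worst-case complexity bounds [4, 14]. The strongest setwise result that we know is due to Lapucci, Mansueto, and Pucci [12], who show that all points in the lists of front descent methods approach stationarity. Stationarity alone does not exclude holes in the approximation, and holes can persist in methods of this kind [11].

The method MOTR of Mohammadi and Custódio [15] has an explicit device against holes. For each objective, it finds the two points that define the largest gap, inserts their middle point, and performs one trust-region iteration there. The analysis in [15] establishes criticality for linked sequences, along which infinitely many trust-region iterations are performed. However, for two strongly convex objectives the middle point step never returns to a point (Lemma 3.3). A trust-region method normally converges because it reduces the radius after a failure and tries again, and here that second attempt is never made. It is therefore natural to ask what the list converges to.

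In the present work, we show that the answer depends on the number of objectives.

For two strongly convex objectives, the list converges to the complete front (Theorem 3.1). This also holds for strongly pseudoconvex objectives under a bound on the initial radius. In both cases we assume one extreme point radius per objective, a bookkeeping change explained in Sect. 2.1. The proof shows that the dominance filter turns MOTR into a continuation method, in which accuracy spreads inward from the two extreme points. Under the same assumptions, the Hausdorff error is asymptotically within an absolute factor of the best possible for the same number of evaluations (Theorem 3.2). We know of no earlier bound of this kind for a list-based descent or trust-region method.

For three or more objectives, there is an open set of convex quadratic problems on which the list, started at the individual minimizers, converges to a curve (Theorem 4.1). All its points are Pareto optimal and all its gaps are $O(1/k)$, so neither of these quality indicators detects the failure.

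Some ingredients have precedents. The local estimates for one correction are of the type known for the multiobjective Newton method [6]. Repeated splitting of the largest interval is Kakutani's procedure [19], and the control of perturbed middle points in Sect. 4 is a proximity argument, as in nonlinear subdivision [20]. The weakness of objective-by-objective sorting beyond two objectives has been proved for the survival selection of NSGA-II on discrete benchmarks [18, 21]. There, it causes points to be discarded. In our examples, it prevents them from being generated.

Section 2 recalls the algorithm. Two objectives are analyzed in Sect. 3, and three or more in Sect. 4. Section 5 contains some conclusions.

## 2 Algorithm description

We consider the problem

$$\min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_q(x)).\tag{1}$$

A point $x$ weakly dominates $x'$ if $F(x)\le F(x')$, and dominates it if, in addition, $F(x)\ne F(x')$. The Pareto set is $\mathcal P$, the front is $\mathcal F=F(\mathcal P)$, and $d(x)$ is the Euclidean distance from $x$ to $\mathcal P$. Hausdorff distances $d_H$ use the Euclidean norm in $\mathbb R^n$ and the maximum norm in $\mathbb R^q$. With $\Lambda$ the unit simplex, the criticality measure of [7] is

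$$\omega(x)=-\min_{\|v\|\le1}\max_j\nabla f_j(x)^\top v=\min_{\lambda\in\Lambda}\Big\|\sum_j\lambda_j\nabla f_j(x)\Big\|.\tag{2}$$

MOTR starts from a finite nonempty list $L_0$ of nondominated points. A *cycle* consists of one extreme point substep for each $i=1,\dots,q$, followed by one scalarization substep for each $i$. We write $L_k$ for the list after $k$ cycles, that is, after $2k$ iterations of [15].

Only nondominated points are inserted, and each insertion removes the points that become dominated. Thus every point ever inserted is weakly dominated by a point of every later list. As in the analysis of [15], there are no stopping criteria and the subproblems are solved globally.

### 2.1 Extreme point step

The substep for $f_i$ selects a list point with the least value of $f_i$ and minimizes the quadratic Taylor model of $f_i$ in a ball around it. The trial point is inserted if the ratio of actual to predicted decrease is at least $\eta^1_{ep}\in(0,1)$. Otherwise, the radius is multiplied by $\mu_1\in(0,1)$. After a successful iteration, the radius is kept or increased.

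We keep one such radius per objective. In [15], these radii are stored with the points and set to zero at the points not selected. A point produced for $f_2$ can then inherit a zero radius for $f_1$ and become the best point for $f_1$, which may switch the step off. This convention is our only change to the algorithm. It is immaterial when $L_0$ contains the individual minimizers, since the extreme point step then never changes the list.

### 2.2 Scalarization step

A *gap* of $f_i$ is an interval between consecutive values of $f_i$ on the list, and $\Gamma^i$ denotes the largest length of a gap. Apart from the two end gaps, $\max_i\Gamma^i$ is the spread metric $\Gamma$ of [5]. We write $\Gamma^i_k$ for the value on $L_k$.

The scalarization substep for $f_i$, called an *$i$-substep*, takes the pair $a,b$ defining the largest gap and computes $y=(a+b)/2$. If $y$ is dominated, the next gap is tried. If $y$ is new and nondominated, it is inserted with the radius $\Delta:=\Delta^{init}_{sc}$. A middle point already in the list is used with its stored radius, as is the only point of a singleton list.

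Let $m_j$ be the quadratic Taylor model of $f_j$ at $y$. For a new middle point, the trial point $z$ solves

$$t^*=\min_{\|x-y\|\le\Delta}\ \max_j\,\{m_j(x)-m_j(y)\}.\tag{3}$$

Put $\phi=\max_jf_j$, $\phi_m=\max_jm_j$, and

$$\rho=\frac{\phi(y)-\phi(z)}{\phi_m(y)-\phi_m(z)},$$

with $\rho=0$ if the denominator vanishes. The point $z$ is inserted if it is nondominated and $\rho\ge\eta^1_{sc}\in(0,1)$. The subsequent update of the radius will play no role. Note that an accepted $z$ need not dominate $y$.

## 3 Convergence analysis for two objectives

Throughout this section, $q=2$.

**Assumption 3.1** For $j=1,2$, the function $f_j$ is twice differentiable with locally Lipschitz Hessian, all sets $\{x:f_j(x)\le f_j(\bar x)\}$ are bounded, and

$$\nabla f_j(x)^\top v=0,\ v\neq0\quad\Longrightarrow\quad v^\top\nabla^2f_j(x)v>0.$$

The minimizers $u_1$ of $f_1$ and $u_2$ of $f_2$ are distinct.

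The displayed condition is what we mean by strong pseudoconvexity.

**Assumption 3.2** For each $x\in\mathcal P$ and each $j$, there is $\kappa\ge0$ such that

$$\nabla^2f_j(x)+\kappa\nabla f_j(x)\nabla f_j(x)^\top\succ0\qquad\text{and}\qquad\kappa\,\Delta\,\|\nabla f_j(x)\|<2.$$

For strongly convex objectives, Assumption 3.2 holds for every $\Delta$, with $\kappa=0$. Under Assumption 3.1, it holds for all small $\Delta$, by compactness. An example that can have a nonconvex front is $f_j(x)=1-\exp(-\|x-u_j\|^2)$.

Both assumptions are in force for the rest of the section. The letters $c,C$ denote positive constants that may depend on the problem and on the run, but not on the cycle or on the points considered. We write $A\asymp B$ for $cB\le A\le CB$.

### 3.1 Points as intervals

Fix $x^0\in L_0$. The compact set

$$S=\{x:f_1(x)\le f_1(x^0)\ \text{or}\ f_2(x)\le f_2(x^0)\}$$

contains $\mathcal P$ and all the lists. Let $K$ be a closed ball with $S$ in its interior. By compactness, $\nabla^2f_j+\bar\kappa\nabla f_j\nabla f_j^\top\succ0$ on $K$ for some $\bar\kappa>0$. Hence $g_j=\exp(\bar\kappa f_j)$ is strongly convex on $K$, a classical convexification [1]. On $K$, differences of values of $g_j$ and of $f_j$ are comparable.

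For $t\in[0,1]$, let $p(t)$ minimize $g^t=(1-t)g_1+tg_2$ on $K$. This point lies in $S$ and is Pareto optimal. Conversely, every Pareto optimal point is stationary for some $g^t$. Thus $\mathcal P=p([0,1])$, with $p(0)=u_1$ and $p(1)=u_2$.

At $p(t)$, put $D=\nabla g_1-\nabla g_2$. Then $\nabla g_1=tD$ and $\nabla g_2=-(1-t)D$, and $D\ne0$ because $u_1\neq u_2$. By the implicit function theorem, $p$ is $C^1$, with $p'=(\nabla^2g^t)^{-1}D$. The functions $\psi_j=f_j\circ p$ therefore satisfy $\psi_1'\asymp t$ and $-\psi_2'\asymp1-t$.

Extend $\psi_1$ to $[0,\infty)$ and $\psi_2$ to $(-\infty,1]$ along their tangent lines. For $t\le t'$ in a bounded part of the respective domain,

$$\psi_1(t')-\psi_1(t)\asymp t'(t'-t),\qquad\psi_2(t)-\psi_2(t')\asymp(1-t)(t'-t).\tag{4}$$

For $x\in\mathbb R^n$, define $r(x)\ge0$ and $l(x)\le1$ by

$$\psi_1(r(x))=f_1(x),\qquad\psi_2(l(x))=f_2(x).$$

We have $l(x)\le r(x)$, since otherwise $x$ would dominate $p(t)$ for $r(x)<t<l(x)$. The interval $J(x)=[l(x),r(x)]$ meets $[0,1]$, and

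$$F(x')\le F(x)\iff J(x')\subseteq J(x).$$

Its length $|J(x)|$ vanishes exactly on $\mathcal P$. Put $\nu(x)=\min\{r(x),1-l(x)\}$.

**Lemma 3.1** *For $x\in K$, the following statements hold.*

1. *$r(x)\asymp\|x-u_1\|$, $\;1-l(x)\asymp\|x-u_2\|$, and $|J(x)|\le C\nu(x)$.*
2. *$\omega(x)\asymp d(x)$ and $d(x)^2\asymp\nu(x)|J(x)|$. In particular, $c\,d(x)^2\le|J(x)|\le Cd(x)$.*
3. *$\|x-p(t)\|^2\le C|J(x)|$ for every $t\in J(x)\cap[0,1]$.*

*Proof* 1. By (4) and the strong convexity of $g_1$, we have $r(x)^2\asymp f_1(x)-f_1(u_1)\asymp\|x-u_1\|^2$. If $l(x)<0$, then $-l(x)\le C(f_2(x)-f_2(u_1))\le Cr(x)$. Hence $|J(x)|\le Cr(x)$. The other half is symmetric.

2. The function $\omega$ is Lipschitz on $K$ and vanishes on $\mathcal P$, so $\omega\le Cd$. By (2), for some $t$ we have $\omega(x)\ge c\|\nabla g^t(x)\|\ge c\|x-p(t)\|\ge c\,d(x)$.

Now consider

$$e(x)=\max_{t\in[0,1]}\min_j\{f_j(x)-\psi_j(t)\}.$$

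By (4), $e(x)\le C\nu(x)|J(x)|$. By part 1, the interval $J(x)\cap[0,1]$ has length at least $c|J(x)|$, and choosing $t$ at its center gives $e(x)\ge c\,\nu(x)|J(x)|$.

It remains to show that $e\asymp d^2$. A steepest descent step of suitable length decreases both objectives by $c\,\omega(x)^2$, and the resulting point is weakly dominated by some $p(t)$. Hence $e\ge cd^2$. Conversely, if $p(t')$ is a Pareto point nearest to $x$, then for every $t$,

$$\min_j\{g_j(x)-g_j(p(t))\}\le g^{t'}(x)-g^{t'}(p(t))\le g^{t'}(x)-g^{t'}(p(t'))\le Cd(x)^2.$$

3. We have $c\|x-p(t)\|^2\le g^t(x)-g^t(p(t))\le C|J(x)|$. □

We order each list by increasing $r$, which is also the order of increasing $l$. List points $a,b$ are *neighbors* if $r(a)<r(b)$ and no list point has a value of $r$ strictly in between. We then write $J(a,b)=[l(a),r(b)]$. Every gap of positive length, in either objective, is defined by a pair of neighbors.

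### 3.2 The effect of one substep

**Lemma 3.2** *From some cycle on, the extreme point substep for $f_1$ either selects $x=u_1$ and leaves the list unchanged, or inserts a point $z$ with $r(z)\le Cr(x)^2\le r(x)/2$, where $x$ is the selected point. The same holds for $f_2$, with $1-l$ in place of $r$. In particular, during cycle $k$, the first and last points of the list are within $C2^{-k}$ of $u_1$ and $u_2$.*

*Proof* The argument is the standard one [3]. The values of $f_1$ at the selected points are nonincreasing. Suppose that they do not tend to $f_1(u_1)$. Then the gradients at these points are bounded away from zero. By the Cauchy decrease and Taylor's theorem, every iteration with radius below a fixed threshold succeeds. So the radii are bounded away from zero, and infinitely many iterations decrease $f_1$ by a fixed amount, which is impossible.

The selected points thus tend to $u_1$, where the Hessian is positive definite. Near $u_1$, the step $v$ tends to zero, the predicted decrease is at least $c\|v\|^2$, and the model error is $O(\|v\|^3)$. Hence, unless $u_1$ is reached, all late iterations succeed and the radius stops decreasing. Eventually the step is the Newton step. Quadratic convergence and Lemma 3.1 complete the proof. □

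This is the only property of the extreme point step that will be used. In particular, the list eventually contains two points with different images, and we consider only substeps after that moment.

**Lemma 3.3** *The middle point of two neighbors is new and nondominated. Hence every $i$-substep uses the largest gap of $f_i$, a new center, and the radius $\Delta$. The lengths of the gaps used tend to zero.*

*Proof* Let $a,b$ be neighbors, $y=(a+b)/2$, $w=f_1(b)-f_1(a)$, and $h=f_2(a)-f_2(b)$. Strong convexity of $g_1$ and $g_2$ gives

$$f_1(y)\le f_1(b)-c(w+\|b-a\|^2),\qquad f_2(y)\le f_2(a)-c(h+\|b-a\|^2).\tag{5}$$

Every point $x$ of the current list, and hence of any earlier list, satisfies

$$r(x)\ge r(b)\quad\text{or}\quad l(x)\le l(a).\tag{6}$$

This proves the first claim. It also shows that $F(y)$ is at distance at least $c\|b-a\|^2\ge c\max\{w,h\}^2$ from the images of all earlier middle points. Since $F(K)$ is bounded, the gaps used tend to zero. □

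**Lemma 3.4** *Let $y\in K$ and let $z$ solve (3). Then*

$$\phi_m(y)-\phi_m(z)\ge-t^*\ge c\,d(y)^2.\tag{7}$$

*Moreover, there is $\bar d>0$ such that $d(y)\le\bar d$ implies*

$$\|z-y\|\le Cd(y),\qquad f_j(z)\le f_j(y)-c\,d(y)^2\ \ (j=1,2),\qquad d(z)\le Cd(y)^2,$$

*and either $z=y$ or $\rho\ge\eta^1_{sc}$.*

*Proof* The first inequality in (7) follows from $m_j(z)\le m_j(y)+t^*$. For the second, let $M$ bound the Hessians on $K$. A step of length $\min\{\omega(y)/M,\Delta\}$ in the direction attaining (2) decreases both models by at least $c\,\omega(y)^2$.

By Assumption 3.2 and compactness, there is $\gamma>0$ with the following property. For each $y$ near $\mathcal P$ and each $j$, some $\kappa\geq0$ satisfies $\nabla^2f_j(y)+\kappa\nabla f_j(y)\nabla f_j(y)^\top\succeq\gamma I$ and $\kappa\Delta\|\nabla f_j(y)\|<2$. Put $v=z-y$ and $\alpha_j=\nabla f_j(y)^\top v$. Then

$$0\ge m_j(z)-m_j(y)\ge\alpha_j(1-\kappa\alpha_j/2)+\tfrac\gamma2\|v\|^2,$$

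and the factor in parentheses lies in $(0,2)$. Thus $\alpha_j\le-\gamma\|v\|^2/4$ for both $j$, and (2) gives $\|v\|\le4\omega(y)/\gamma$.

The model errors at $z$ are therefore $O(d(y)^3)$. Together with (7), this yields the decrease in each $f_j$, and $\rho=1+O(d(y))$ if $d(y)>0$. For small $\bar d$, the ball constraint is inactive, so $\sum_j\lambda_j\nabla m_j(z)=0$ for some $\lambda\in\Lambda$. It follows that $\omega(z)\le C\|v\|^2$. □

Call a scalarization substep *regular* if $d(y)\le\bar d$, and *irregular* otherwise. In a regular substep, $z$ either equals $y$ or is accepted and dominates it, so the net effect is to insert $z$. Such points $z$, and the points inserted by the late extreme point substeps of Lemma 3.2, are called *regular points*.

The next lemma is the key estimate. It says that the error of a regular point is bounded by its separation from the earlier points.

**Lemma 3.5** *Each regular point $z$ can be assigned a scale $s(z)>0$ such that $|J(z)|\le Cs(z)$ and every point $x$ inserted before the substep producing $z$, or belonging to $L_0$, satisfies*

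$$r(x)\ge r(z)+c\,s(z)\quad\text{or}\quad l(x)\le l(z)-c\,s(z).\tag{8}$$

*If $z$ comes from an $i$-substep with pair $a,b$, then $s(z)\ge\Gamma^i$ and $|J(z)|\le C|J(a,b)|^{3/2}$. If it comes from an extreme point substep, then $|J(z)|\le Cs(z)^2$. Finally, for all $\sigma>0$,*

$$\#\{z\text{ regular}:s(z)\ge\sigma\}\le C/\sigma.\tag{9}$$

*Proof* For an extreme point substep for $f_1$ with selected point $x$, take $s(z)=r(x)$ and use Lemmas 3.1 and 3.2. The case of $f_2$ is symmetric.

For an $i$-substep, keep the notation of Lemma 3.3 and put

$$v=b-a,\qquad Q=d(y)^2+\|v\|^2,\qquad s(z)=w+h+Q.$$

Then $s(z)\ge\Gamma^i$, and $|J(z)|\le Cd(z)\le Cd(y)^2\le Cs(z)$.

To prove (8), let $p(t)$ be a Pareto point nearest to $y$. We have

$$w=\nabla f_1(p(t))^\top v+O(Q),\qquad-h=\nabla f_2(p(t))^\top v+O(Q).$$

Since $\nabla g^t(p(t))=0$, it follows that $th\le C(w+Q)$. Also, $r(b)\le C\|b-u_1\|\le C(t+d(y)+\|v\|)$ and $h\le C\|v\|$. Hence $r(b)h\le C(w+Q)$. By (5), Lemma 3.4, and (4),

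$$r(b)\,s(z)\le C(w+Q)\le C\big(f_1(b)-f_1(z)\big)\le C\,r(b)\big(r(b)-r(z)\big).$$

Thus $r(b)-r(z)\ge c\,s(z)$ and, symmetrically, $l(z)-l(a)\ge c\,s(z)$. Now (8) follows from (6).

Next, put $\varepsilon=|J(a,b)|$. Since $J(y)\subseteq J(a,b)$, Lemma 3.1 gives $d(y)^2\le C\varepsilon\nu(y)$. If $d(y)=0$, then $|J(z)|=0$. Otherwise, two cases can occur:

- If $\nu(z)\ge d(y)$, then $|J(z)|\le Cd(z)^2/\nu(z)\le Cd(y)^3\le C\varepsilon^{3/2}$.
- If $\nu(z)<d(y)$, then $\nu(y)\le C(\nu(z)+\|z-y\|)\le Cd(y)$. So $d(y)\le C\varepsilon$ and $|J(z)|\le Cd(y)^2\le C\varepsilon^2$.

Finally, consider the regular points with $\sigma\le s(z)<2\sigma$. The pairs $(l(z),r(z))$ lie in a bounded part of a strip of width $C\sigma$, and they are $c\sigma$-separated by (8). There are at most $C/\sigma$ of them. Summing over $\sigma,2\sigma,4\sigma,\dots$ gives (9). □

### 3.3 Convergence to the complete front

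Irregular substeps may be rejected. They may also be accepted and produce points in distant parts of the list, where they could fill gaps with poor points. The proof uses a single fact about them: an accepted trial point decreases $\phi$ by a fixed amount.

**Theorem 3.1** *Let Assumptions 3.1 and 3.2 hold, and let one extreme point radius be kept per objective. For every initial list,*

$$d_H(L_k,\mathcal P)\to0\qquad\text{and}\qquad d_H(F(L_k),\mathcal F)\to0.$$

*All but finitely many scalarization substeps are regular.*

*Proof* For a list $L$, define

$$\theta_L(\tau)=\min_{x\in L}\max\{r(x)-\tau,\ \tau-l(x)\}.$$

This is the least radius of an interval centered at $\tau$ that contains some $J(x)$, $x\in L$. The functions $\theta_L$ are nonnegative and 1-Lipschitz, and no insertion increases them. Along the run, they converge uniformly on bounded sets to a 1-Lipschitz function $\theta$. By Lemma 3.2, $\theta(0)=\theta(1)=0$.

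For $x\in L$, nondominance implies that $\theta_L$ equals $|J(x)|/2$ at the center of $J(x)$. By Lemma 3.2, this center is within $o(1)$ of $[0,1]$. Let $\tau(x)$ be its projection onto $[0,1]$. Uniformly over the current list, with $\tau=\tau(x)$,

$$l(x)=\tau-\theta(\tau)+o(1),\qquad r(x)=\tau+\theta(\tau)+o(1),\qquad\phi(x)=\Phi(\tau)+o(1),\tag{10}$$

where $\Phi(\tau)=\max\{\psi_1(\tau+\theta(\tau)),\psi_2(\tau-\theta(\tau))\}$. The two functions $\tau\pm\theta(\tau)$ are nondecreasing and map $[0,1]$ onto itself.

Suppose that $U=\{\tau\in[0,1]:\theta(\tau)>0\}$ is nonempty, and put $\Phi^*=\sup_U\Phi$. Choose $\bar\varepsilon>0$ such that $|J(x)|\le\bar\varepsilon$ implies $d(x)\le\bar d$. By (7), there is $c_0>0$ such that every accepted trial point of an irregular substep satisfies $\phi(z)\le\phi(y)-c_0$.

The function $\Phi$ is the maximum of a nondecreasing and a nonincreasing function. Hence $\Phi^*$ is its value at $\inf U$ or at $\sup U$, and $\theta$ vanishes at both points. By continuity, there is a nondegenerate compact interval $T\subset U$ on which

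$$\theta\le\bar\varepsilon/4\qquad\text{and}\qquad\Phi\ge\Phi^*-c_0/2.$$

We claim that only finitely many points with $\tau(x)\in T$ ever belong to the list between substeps. Late substeps contribute three kinds of points.

- A middle point $y$ of an irregular substep has $|J(y)|>\bar\varepsilon$. By (10), $\tau(y)\in U\setminus T$.
- An accepted trial point $z$ of such a substep has $\phi(z)\le\phi(y)-c_0\le\Phi^*-c_0+o(1)$. Hence $\tau(z)\notin T$.
- A regular point with $\tau(z)\in T$ has $|J(z)|\ge\min_T\theta>0$. Its scale is bounded away from zero, so (9) allows only finitely many such points.

On the other hand, at least one of the functions $\tau\pm\theta(\tau)$ is nonconstant on $T$. By symmetry, assume that $\tau+\theta(\tau)$ maps $T$ onto a nondegenerate interval, and let $T'$ be its middle third. By (10), every point of a late list with $r(x)\in T'$ has $\tau(x)\in T$. By Lemmas 3.2 and 3.3, the number of such points at the beginning of the 1-substeps tends to infinity. This contradicts the claim.

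Therefore $\theta=0$ on $[0,1]$. So $\max_{x\in L_k}|J(x)|\to0$ and, uniformly in $t\in[0,1]$, some $x\in L_k$ has $J(x)\subseteq[t-o(1),t+o(1)]$. Lemma 3.1 gives both Hausdorff limits.

For neighbors $a,b$, (6) shows that $\theta_L$ is at least $|J(a,b)|/2$ at the center of $J(a,b)$. Hence $|J(y)|\le|J(a,b)|\to0$, and all late substeps are regular. □

### 3.4 Rate of convergence

Let $R_i=|f_i(u_1)-f_i(u_2)|$ be the range of $f_i$ over the front. A cycle evaluates $F$ at no more than six points. Thus, during cycle $k$,

$$\Gamma^i\ge c/k.\tag{11}$$

By Theorem 3.1, only finitely many points that are not regular ever belong to the list between substeps, and those outside $\mathcal P$ are eventually removed. Hence, in a late list, every point with $|J(x)|>0$ is regular, and distinct points have distinct images.

Removals can enlarge gaps, so $\Gamma^i$ need not be monotone. The next proof replaces it with a quantity that is almost monotone.

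**Lemma 3.6** *During cycle $k$, all neighbors satisfy $|J(a,b)|\le C/k$.*

*Proof* Taking maxima over pairs of neighbors, define

$$W_1=\max\ r(b)\,|J(a,b)|,\qquad W_2=\max\ (1-l(a))\,|J(a,b)|.$$

Since $r(b)+1-l(a)\ge1$, it suffices to bound $W_1$ and $W_2$ by $C/k$. By symmetry, we treat only $W_2$.

*Step 1: $W_2\le C\Gamma^2$ for late lists.* Let $a,b$ attain $W_2$, put $\varepsilon=|J(a,b)|$, and let $\delta\in(0,1/2)$ be a small constant. If $l(b)-l(a)\ge\delta\varepsilon$, the claim follows from (4). Otherwise, $|J(b)|\ge(1-\delta)\varepsilon$, so $b$ is regular. Lemma 3.1 gives $\varepsilon\le C(1-l(b))$, and hence

$$1-l(b)\ge(1-C\delta)(1-l(a)).$$

If $b$ is the last point, then $\varepsilon\le C2^{-k}$, and the claim follows from (11). Otherwise, let $b'$ be the next point.

Suppose that $b'$ was in the list before $b$. Then (8), applied to $b$, gives $r(b')\ge r(b)+c\,s(b)\ge r(b)+c|J(b)|$. Consequently,

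$$W_2\ge(1-l(b))\,|J(b,b')|\ge(1-C\delta)(1+c)(1-\delta)W_2,$$

which is impossible for small $\delta$.

Thus $b'$ was inserted after $b$. Since only finitely many points fail to be regular, and these are all older than the non-optimal points of a sufficiently late list, $b'$ is regular. Now (8), applied to $b'$, gives $l(b')-l(b)\ge c\,s(b')\ge c|J(b')|$. It follows that

$$\varepsilon/2\le|J(b)|\le r(b')-l(b)\le C\big(l(b')-l(b)\big).$$

By (4), the gap of $f_2$ between $b$ and $b'$ has length at least $c\,\varepsilon(1-l(b))\ge cW_2$.

*Step 2: if $L$ is a list of cycle $k'$ and $L'$ is a later list, then $W_2(L')\le W_2(L)+C2^{-k'}$.* Let $a',b'$ be neighbors in $L'$. By (6), every $x\in L$ has $r(x)\ge r(b')$ or $l(x)\le l(a')$. There are three possibilities:

- $J(a',b')\subseteq J(a,b)$ for some neighbors $a,b$ in $L$;
- the first point $x$ of $L$ has $r(x)\ge r(b')$;
- the last point $x$ of $L$ has $l(x)\le l(a')$.

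In the first case, the pair $a',b'$ contributes at most $W_2(L)$. In the other two, Lemmas 3.1 and 3.2 give $|J(a',b')|\le C2^{-k'}$.

*Step 3.* By (9), one of the 2-substeps in the cycles between $k/2$ and $k-1$ has scale at most $C/k$. At that moment, $\Gamma^2\le C/k$. Steps 1 and 2 complete the proof. □

We can now prove the main quantitative result.

**Theorem 3.2** *Under the hypotheses of Theorem 3.1, with $R=\max\{R_1,R_2\}$,*

$$\limsup_{k\to\infty}k\,\Gamma^i_k\le4R_i\quad(i=1,2),\qquad\limsup_{k\to\infty}k\,d_H(F(L_k),\mathcal F)\le2R.$$

*Proof* Fix a large $k$. The *window* consists of the cycles between $k/\log k$ and $k$. Put $\sigma=k^{-5/4}$, and call a point *accurate* if $|J(x)|\le\sigma$. We consider the lists between substeps and begin with four observations.

(a) By Lemma 3.6, $|J(a,b)|\le C\log k/k$ for all neighbors in the window. By Lemmas 3.2 and 3.5, the first and last points of these lists are accurate, and so are all points produced in the window.

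(b) An accurate point is weakly dominated by a point of every later list. That point is also accurate, and the two images differ by at most $C\sigma$.

(c) Lemmas 3.5 and 3.6, with (11), give $|J(z)|\le Cs(z)^{3/2}$ for all regular points. The inaccurate points present in the window therefore have scale at least $ck^{-5/6}$, while their intervals have length at most $C\log k/k$. By (8), their values of $r$ are $ck^{-5/6}$-separated. In particular, there are $O(k^{5/6})$ of them.

(d) The points produced by scalarization substeps in the window have scale at least $c/k$ and are accurate. By (8), their values of $r$ are $c/k$-separated.

Let $x,x'$ be consecutive accurate points of $L_k$, and put $G=f_1(x')-f_1(x)$. By Lemma 3.6 and (c), at most one point of $L_k$ lies between them, so $r(x')-r(x)\le C/k$.

Consider the interval $(f_1(x)+C\sigma,\ f_1(x')-C\sigma)$. By (b), it contains the value of $f_1$ at no accurate point present in the window. By (c), it contains at most one value at an inaccurate point. By Lemma 3.2, it lies within the range of $f_1$ on each list of the window. Hence

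$$\Gamma^1\ge G/2-C\sigma\quad\text{throughout the window}.$$

The window contains $k-o(k)$ 1-substeps. We discard those in which $a$ or $b$ is inaccurate. By (a), (c), and (d), there are $O(k^{5/6}\log k)$ of them. We also discard those with $\nu(z)<k^{-1/8}$, which number $O(k^{7/8})$ by (d).

In each remaining 1-substep, part 3 of Lemma 3.1 and (a) give $\|b-a\|\le C\sigma^{1/2}$ and $d(y)\le C\sigma^{1/2}$. Since $J(z)\subseteq J(y)$, we have $\nu(y)\ge k^{-1/8}$, and part 2 of Lemma 3.1 gives $|J(y)|\le Ck^{-9/8}$. Therefore

$$f_1(z)=f_1(y)+O(k^{-9/8})=\tfrac12\big(f_1(a)+f_1(b)\big)+O(k^{-9/8}).$$

So $f_1(z)$ is at distance at least $G/4-O(k^{-9/8})$ from all values of $f_1$ on the preceding list. By (b), the same holds for the values at all earlier accurate points.

We have obtained $k-o(k)$ values with this separation in an interval of length $R_1+o(1)$. Hence $G\le(4R_1+o(1))/k$, uniformly in the pair $x,x'$. Symmetrically, $f_2(x)-f_2(x')\le(4R_2+o(1))/k$. This proves the bounds on $\Gamma^i_k$.

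For each accurate $x\in L_k$, choose $t_x\in J(x)\cap[0,1]$. For consecutive accurate points, $|t_{x'}-t_x|\le C/k$. Since $\psi_1$ and $\psi_2$ are $C^1$, the arc of $\mathcal F$ between these parameters is within Hausdorff distance $o(1/k)$ of the segment joining $F(x)$ and $F(x')$. These arcs cover $\mathcal F$, except for exponentially short pieces at its ends.

Every point of that segment is within $(2R+o(1))/k$ of one of its endpoints. The image of a list point between $x$ and $x'$ lies in the box spanned by the segment, and is thus within the same distance of its center. The bound on $d_H$ follows. □

**Remark 3.1** The projection of $\mathcal F$ onto one of the axes is an interval of length $R$. Any set of $N$ points is therefore at Hausdorff distance at least $R/(2N)$ from $\mathcal F$. Since $k$ cycles use at most $6k$ evaluations, MOTR is asymptotically within a factor 24 of any method that returns only evaluated points, even one that knows the front. Dimension, conditioning, parameters, and the initial list affect only the lower-order term of our bound.

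## 4 Three or more objectives

We now consider strictly convex quadratics

$$f_j(x)=(x-u_j)^\top A_j(x-u_j)+b_j,\qquad j=1,\dots,q,$$

with $q\ge3$, $n\ge q-1$, and $L_0=\{u_1,\dots,u_q\}$. The models are exact and the extreme point step never changes the list. The results of this section therefore apply to the algorithm exactly as stated in [15], without stopping criteria. In what follows, "substep" means scalarization substep.

Let $e_1,\dots,e_n$ be the coordinate vectors. For small $\epsilon>0$, the *base problem* is given by

$$A_j=I,\qquad u_1=0,\qquad u_2=e_1,\qquad u_{j+1}=u_j+\epsilon\,(e_1+e_j/5)\quad(2\le j<q).$$

Its minimizers are affinely independent, and its Pareto set is the thin simplex that they span. We consider only problems close enough to it that $\|A_j-I\|\le1/4$, $\operatorname{diam}\mathcal P\le2$, and $\|u_i-u_j\|\le2q\epsilon$ for $i,j\ge2$.

**Lemma 4.1** *Let $0<\beta\le\min\{1/72,\Delta/5\}$. For all problems in a small enough neighborhood of the base problem, $\mathcal P$ is a smoothly embedded simplex of dimension $q-1$. If the list is contained in $\mathcal P$ and the middle point $y$ of the selected pair $a,b$ is new and nondominated, then the net effect of the substep is to add one point $z\in\mathcal P$, with*

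$$\|z-y\|\le\beta\|b-a\|^2.$$

*Proof* The Pareto set is parametrized by $p(\lambda)=A_\lambda^{-1}\sum_j\lambda_jA_ju_j$, $\lambda\in\Lambda$, where $A_\lambda=\sum_j\lambda_jA_j$. For the base problem, $p$ is affine and injective. For nearby problems, it is $C^2$-close to that map. Thus it is an embedding and, in a small enough neighborhood, $d(y)\le(\beta/3)\|b-a\|^2$.

Let $p=p(\lambda)$ be a Pareto point nearest to $y$. If $F(x)\le F(y)$, comparing the weighted sums with weights $\lambda$ gives $\frac34\|x-p\|^2\le\frac54\|y-p\|^2$. Hence

$$\|x-y\|\le3d(y)\le\beta\|b-a\|^2<\Delta.$$

So $z$ minimizes $\max_j\{f_j(x)-f_j(y)\}$ over $\mathbb R^n$, and is Pareto optimal by strict convexity. Either $z=y$, or $\rho=1$ and $z$ replaces $y$. Points of $\mathcal P$ are never removed. □

Let $\mathcal C_\alpha$ be the convex cone of vectors making an angle of at most $\alpha$ with $e_1$. We call a list a *chain* if it can be ordered from $u_1$ to $u_q$, with the $u_j$ in their natural order, so that all differences of consecutive points lie in $\mathcal C_{\pi/6}$. Consecutive points form the *edges* of the chain.

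For $v,v'\in\mathcal C_{\pi/6}$, we have $\frac14\|v\|\|v'\|\le v^\top A_jv'\le\frac54\|v\|\|v'\|$. Let $a,b$ be distinct points of a chain on the same side of $u_j$, with $b$ farther along the chain from $u_j$ and possibly $a=u_j$. Since $f_j(b)-f_j(a)=(b-a)^\top A_j(a+b-2u_j)$,

$$\frac14\le\frac{f_j(b)-f_j(a)}{\|b-a\|\,\big(\|a-u_j\|+\|b-u_j\|\big)}\le\frac54.\tag{12}$$

Thus $f_j$ decreases along the chain until $u_j$ and increases afterwards. In particular, $f_1$ is increasing and $f_q$ is decreasing. As in Lemma 3.3, the middle point of an edge is then new and nondominated.

**Lemma 4.2** *In the setting of Lemma 4.1, start from a chain in $\mathcal P$ whose edges lie in $\mathcal C_{\pi/12}$, and suppose that each subsequent substep selects an edge. Then the list remains a chain. Each 1-substep or $q$-substep splits its gap into two parts, each at least $1/45$ of the whole.*

*Proof* An edge with difference vector $v$ is replaced by two edges with vectors $v/2\pm(z-y)$. Their lengths lie between $\|v\|/3$ and $2\|v\|/3$, and their angles with $v$ are at most $\arcsin(2\beta\|v\|)\le\pi\beta\|v\|$. Over all generations, the direction of an edge changes by at most $6\pi\beta\le\pi/12$. This proves the first claim.

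For $j\in\{1,q\}$, let $a,z,b$ be ordered away from $u_j$, and write $N(x)=\|x-u_j\|$. We have $N(a)\le N(z)$ and $\|b-z\|\le2\|z-a\|\le2(N(a)+N(z))$. Hence both $N(a)+N(z)$ and $N(z)+N(b)$ are at least $(N(a)+N(b))/3$. By (12), each part is at least $\frac14\cdot\frac13\cdot\frac13\cdot\frac45=\frac1{45}$ of the gap. □

**Theorem 4.1** *Let $q\ge3$ and $n\ge q-1$, and fix the parameters of MOTR. There is a nonempty open set of $q$-tuples of strictly convex quadratics on $\mathbb R^n$ for which $\mathcal F$ is homeomorphic to a simplex of dimension $q-1$ and the following statements hold. Starting from the individual minimizers, with any rule for breaking ties:*

1. *$L_k\subset\mathcal P$ for all $k$;*
2. *$\Gamma^i_k=O(1/k)$ for every $i$;*
3. *$L_k$ converges in Hausdorff distance to a curve of finite length.*

*The image of this curve is nowhere dense in $\mathcal F$, and $\inf_kd_H(F(L_k),\mathcal F)>0$.*

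*Proof* Choose an integer $k_0$ and a number $\epsilon_0>0$, depending only on $q$, such that

$$\frac{900}{k}\Big(6q\epsilon_0+\frac{720}{k}\Big)<\frac1{2q(k+2)}\qquad\text{for all }k\ge k_0.\tag{13}$$

We then choose $\epsilon\le\epsilon_0$ and $\beta$ small, and finally a small neighborhood of the base problem.

*The first $k_0$ cycles.* In this part, $o(1)$ denotes a quantity that tends to zero with $\epsilon$, $\beta$, and the size of the neighborhood. Say that a point has abscissa $\xi$ if it is within $o(1)$ of $\xi e_1$. At such a point, $f_1=b_1+\xi^2+o(1)$ and $f_j=b_j+(1-\xi)^2+o(1)$ for $j\ge2$.

We claim that, after $N\le qk_0$ substeps, the list consists of $u_2,\dots,u_q$, with abscissa 1, and of Pareto points whose abscissae are distinct multiples of $2^{-N}$ in $[0,1)$. This holds for $N=0$. If it holds for $N$, the gaps among $u_2,\dots,u_q$ are $o(1)$, whereas the others have length at least $4^{-N}-o(1)$. So the largest gap joins two points with consecutive distinct abscissae. Their middle point has a new abscissa and is nondominated, because $\xi^2$ increases and $(1-\xi)^2$ decreases. Lemma 4.1 completes the induction.

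Order $L_{k_0}$ by abscissa, ending with $u_2,\dots,u_q$. Since $\arctan(1/5)<\pi/12$, this is a chain with edges in $\mathcal C_{\pi/12}$. Moreover, each 1-substep so far has split its gap into parts of relative size at least $1/4-o(1)\ge1/45$.

*Every later substep selects an edge.* Suppose that this has been true until some moment of cycle $k+1$, with $k\ge k_0$. By Lemma 4.2, the current list is a chain. All gaps of $f_1$ and $f_q$ are defined by edges, so only the objectives $f_j$ with $1<j<q$ need attention.

The quantity $\Gamma^1$ has never increased. The values of $f_1$ at $u_1$ and at the points produced by the first $k$ 1-substeps are therefore separated by at least $\Gamma^1/45$. The range of $f_1$ is at most 2, so

$$\Gamma^1\le90/k.$$

The list has at most $q(k+2)$ points and the range of $f_j$ is at least $1/2$, so

$$\Gamma^j\ge\frac1{2q(k+2)}.\tag{14}$$

The largest value of $f_j$ after $u_j$ is $f_j(u_q)<f_j(u_1)$. Hence each gap of $f_j$ is contained in $[f_j(b),f_j(a)]$ for some edge $a,b$ between $u_1$ and $u_j$. If $f_j(b)>f_j(u_q)$, the gap is defined by this edge and by no other pair.

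Otherwise, $\frac34\|b-u_j\|^2\le\frac54(2q\epsilon)^2$, so $\|b-u_j\|\le3q\epsilon$ and $\|b-u_1\|\ge1/2$. Applying (12) to $f_1$ gives $\|b-a\|\le8\Gamma^1\le720/k$. Applying it to $f_j$ gives

$$f_j(a)-f_j(b)\le\frac54\cdot\frac{720}k\Big(6q\epsilon+\frac{720}k\Big).$$

By (13) and (14), such a gap is not the largest. The largest gap is therefore defined by an edge, which completes the induction and proves statement 1.

*The limit.* The separation argument used for $f_1$ applies to $f_q$ from cycle $k_0$ on, and gives $\Gamma^q_k=O(1/k)$. Every point is at distance at least $\|u_1-u_q\|/2$ from $u_1$ or from $u_q$. By (12), all edges of $L_k$ have length $O(1/k)$, and statement 2 follows.

The lists increase, and any two of their points differ by a vector in $\pm\mathcal C_{\pi/6}$. Since the edge lengths tend to zero, the closure of their union is the graph of a Lipschitz map over an interval of the first coordinate axis. This proves statement 3.

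Such a curve is closed and nowhere dense in the embedded simplex $\mathcal P$, whose dimension is at least two. By strict convexity, $F$ is injective on $\mathcal P$, and so is a homeomorphism onto $\mathcal F$. The remaining claims follow. □

The collapse in Theorem 4.1 is caused by the rule that selects the pair. Changing this rule alone cannot repair the method, because there is a second, more elementary obstruction. It comes from the known fact that the values at the individual minimizers need not bound the front when $q\ge3$ [10]; see [16] for a related example.

**Proposition 4.1** *Let the objectives be strictly convex quadratics and let $L_0$ contain their minimizers. For any rule selecting the pair $a,b$, and any radii, every list point $x$ satisfies $f_j(x)\le\max_{x'\in L_0}f_j(x')$ for all $j$.*

*Proof* Middle points preserve these inequalities, by convexity. The models are exact, so every trial point weakly dominates its center. □

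For example, take $\delta\in(0,1/4)$ and

$$f_1=(x_1-1)^2+3x_2^2,\qquad f_2=3x_1^2+(x_2-1)^2,\qquad f_3=(x_1+x_2-1)^2+\delta(x_1-x_2)^2.$$

Starting from the three minimizers, all list points have $f_3\le\delta$. However, $(1/4,1/4)$ is the unique minimizer of $f_1+f_2$, hence Pareto optimal, and it has $f_3=1/4$. The list covers at most a fraction $4\delta$ of the range of $f_3$ over the front.

## 5 Conclusions

We studied the limit of the list generated by the middle point strategy of MOTR. For two strongly convex objectives, or strongly pseudoconvex ones with a small enough initial radius, the list converges to the complete front when one extreme point radius is kept per objective. Its Hausdorff error is asymptotically optimal up to an absolute factor. Convergence does not come from adapting the radius of the scalarization step. It comes from the extreme points, the local success of a single correction, and the removal of dominated points.

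For three or more objectives, the same strategy can converge to a curve on an open set of convex quadratic problems, while closing all gaps at the optimal rate. A small value of $\Gamma$, even together with exact optimality of all the points, is therefore no evidence that such a front has been covered.

Our bounds for two objectives are asymptotic, and we have not determined whether Assumption 3.2 is necessary. The collapse to a curve was proved for quadratic problems with thin Pareto sets, and we do not know how typical it is elsewhere. Proposition 4.1 shows that a general guarantee for three or more objectives requires steps able to increase one objective beyond its values on the current list.
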